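# The Newton chip method is optimal among exact semidefinite formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton chip method tests whether a noncommutative polynomial with $k$ terms and degree $D$ is a sum of hermitian squares by a semidefinite program of size at most $kD/2+1$. We prove that, in the worst case, this is optimal among all exact semidefinite formulations in which the support is fixed and the coefficients enter affinely. For explicit supports in two letters the size cannot be reduced at all, and the largest block and the number of equations can be reduced by constant factors only. We also show that for $m\ge9$ the cone of positive semidefinite $m\times m$ matrix polynomials with exponents $0,1,2,d,d+1,2d$ has semidefinite extension complexity exactly $m(d+1)$, the size of the dense Gram matrix.

## 1. Introduction

### 1.1. Notation

We work with real polynomials in noncommuting letters (*NC polynomials*) and the involution $*$ that reverses words. Two letters $X,Y$ suffice for all our lower bounds. Write $\Sigma^2$ for the cone of sums of hermitian squares (SOHS) $\sum g_j^*g_j$. For a finite set of words $S=S^*$ put
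$$\Sigma^2(S)=\Sigma^2\cap\operatorname{span}S .$$

A *semidefinite formulation* of a convex cone $C$ in a finite-dimensional space $V$ consists of real symmetric block diagonal matrices $A_1,\dots,A_M$, with common block sizes $s_1,\dots,s_r$, and affine functions $\varphi_1,\dots,\varphi_M$ on $V$ such that
$$f\in C\iff \text{some block diagonal } G\succeq0 \text{ satisfies } \langle A_l,G\rangle=\varphi_l(f)\ \text{ for all } l. \tag{1}$$
Its *size* is $s_1+\dots+s_r$, and it has $M$ *equations*. The data are arbitrary real numbers and need have nothing to do with Gram matrices. Any description of $C$ by linear matrix inequalities with auxiliary variables can be put in the form (1) without changing the block sizes. The least size of a formulation is the *semidefinite extension complexity* of $C$.

The quaternions are denoted by $\mathbb H$, with units $\mathbf i,\mathbf j,\mathbf k$ and real inner product $\langle v,w\rangle=\operatorname{Re}(\bar vw)$.

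### 1.2. Motivation and Contribution

By Helton's theorem [Hel02], an NC polynomial is positive semidefinite on all tuples of symmetric matrices if and only if it lies in $\Sigma^2$. Klep and Povh [KP10] sought an optimal algorithm for this test. If $S$ has $k$ words of degree at most $D$, their Newton chip method gives a formulation of $\Sigma^2(S)$ of size at most $kD/2+1$.

There are reasons to expect that one can do much better. The cone has dimension at most $k$, whatever the degree. In the running example of [KP10], an augmentation step reduces 40 words to 2. For scalar polynomials in one variable, Averkov and Scheiderer [AS23] showed that blocks of size about $k/2$ always suffice. We prove that no such improvement exists in general.

**Theorem 1.1.** *Let $t\ge9$, $d\ge5$ and $m=8t+9$. There is an explicit set $S=S^*$ of at most $390m$ words in $X,Y$, of degree at most $2d+2\lceil\log_2m\rceil$, for which the Newton chip method gives a program of size $N=m(d+1)$ with $M_0=m(m+1)(2d+1)/2$ equations. Every semidefinite formulation of $\Sigma^2(S)$*

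*(a) has size at least $N$;*

*(b) has a block of size at least $N/36$;*

*(c) has at least $M_0/800$ equations.*

*Moreover,*

*(d) some nonzero $f\in\Sigma^2(S)$ has a unique positive semidefinite Gram matrix, and in every decomposition $f=\sum g_j^*g_j$ each nonzero $g_j$ has at least $N/36$ monomials.*

**Corollary 1.2.** *Let $k\ge31590$ and $D\ge4\log_2k$. Over all sets $S=S^*$ of at most $k$ words of degree at most $D$ in two letters, the worst-case semidefinite extension complexity of $\Sigma^2(S)$ lies between $10^{-5}kD$ and $kD/2+1$. The same bounds hold for the least possible size of the largest block.*

Part (a) comes from an exact result on matrix polynomials in one variable.

**Theorem 1.3.** *Let $B$ be a set of integers with minimum $0$, maximum $d\ge1$ and greatest common divisor $1$. Let $B+B\subseteq J\subseteq\{0,\dots,2d\}$ and $m\ge9$. The cone of real symmetric $m\times m$ matrix polynomials with exponents in $J$ that are positive semidefinite on $\mathbb R$ has semidefinite extension complexity exactly $m(d+1)$.*

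For $B=\{0,1,d\}$ there are at most six exponents, and yet nothing is saved over the dense Gram matrix.

The earlier lower bounds known to us do not reach this regime. Averkov [Ave19] proved that the Gram formulation of the dense commutative sums of squares cone is optimal, using a criterion whose bounds are limited by the dimension of the cone. The results of Lee, Raghavendra and Steurer [LRS15], and the exact value for the ball found by Li and Shu [LS26], also concern growing dimension. The bound of Fawzi and Safey El Din [FS18] applies in fixed dimension, but it is the square root of the logarithm of an algebraic degree.

The proof has two parts. In §3 we turn an arbitrary formulation into a monomial one, with control of all three parameters. The starting point is the factorization theorem of Gouveia, Parrilo and Thomas [GPT13] and the Taylor expansion argument of Scheiderer [Sch18] and Fawzi [Faw21]. The outcome is a quantitative relative of a theorem of Bodirsky, Kummer and Thom [BKT22], which characterizes when nonnegative polynomials with a given support form a spectrahedral shadow.

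In §4 we construct sparse polynomials whose only decompositions are dense. The idea comes from the quaternionic examples of Ojanguren and Sridharan [OS71] and Parimala [Par78], and from the reordering of factors of quaternion polynomials (cf. [HSS13]). The theorems are proved in §5, and §6 gives an application.

## 2. Sums of hermitian squares and semidefinite formulations

### 2.1. The Newton chip method

Let $W(S)$ be the set of suffixes $v$ of words $w$ with $w^*w\in S$, subject to one condition: the degree of $v^*v$, in total and in each letter, lies between the corresponding minimum and maximum on $S$. We use the following result.

**Theorem 2.1** ([KP10, Theorem 3.1 and its proof]). *If $\sum g_j^*g_j\in\operatorname{span}S$, then every $g_j$ lies in $\operatorname{span}W(S)$.*

Comparing coefficients in $f=W^*GW$, where $W$ is the vector of words in $W(S)$, therefore gives a formulation of $\Sigma^2(S)$ of size $|W(S)|\le kD/2+1$. It has one equation for each pair $\{w,w^*\}$ of words in $W(S)^*W(S)$.

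### 2.2. Matrix polynomials

Let $\Gamma$ be a graph on $\{0,\dots,m-1\}$, viewed as a symmetric reflexive relation. Let $\{0,2d\}\subseteq J\subseteq\{0,\dots,2d\}$. Fix distinct words $u_0,\dots,u_{m-1}$ in $X,Y$ of the same length $\ell=\lceil\log_2m\rceil$, and set
$$S(\Gamma,J)=\{u_i^*X^nu_j\mid (i,j)\in\Gamma,\ n\in J\}.$$
Let $C(\Gamma,J)$ be the cone of sums of squares, in commuting variables, of the form
$$p(x,\xi)=\sum_{(i,j)\in\Gamma}P_{ij}(x)\,\xi_i\xi_j,$$
where the polynomials $P_{ij}=P_{ji}$ have exponents in $J$. Such a $p$ is a sum of squares if and only if $(P_{ij}(x))\succeq0$ for all real $x$ [CLR80].

**Proposition 2.2.** *For $S=S(\Gamma,J)$ we have $W(S)=\{X^eu_i\mid 0\le e\le d,\ 0\le i<m\}$. The linear map $u_i^*X^nu_j\mapsto x^n\xi_i\xi_j$ identifies $\Sigma^2(S)$ with $C(\Gamma,J)$. SOHS decompositions correspond to sums of squares decompositions via $X^eu_i\mapsto x^e\xi_i$.*

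*Proof.* The word $u_i^*X^nu_j$ determines $i,n,j$. So the map is injective on symmetric elements, and the hermitian squares in $S$ are the words $(X^eu_i)^*(X^eu_i)$ with $2e\in J$.

The minimal degree on $S$ is $2\ell$, so the words in $W(S)$ have length at least $\ell$ and hence the form $X^eu_i$. Each of these words satisfies the degree condition, because $u_i$ and $X^du_i$ do.

If $g\in\operatorname{span}W(S)$ corresponds to $h$, then $g^*g$ is sent to $h^2$. Conversely, the polynomials squared in a decomposition of $p$ are linear forms in $\xi$ of degree at most $d$ in $x$. Now apply Theorem 2.1. ∎

### 2.3. Duality

We need the following form of the factorization theorem of [GPT13].

**Lemma 2.3.** *Given a formulation (1) of a cone $C\ni0$, one can decrease the block sizes, keeping $M$, so that the following holds. For every linear functional $y$ that is nonnegative on $C$ there is $z\in\mathbb R^M$ with $\sum z_lA_l\succeq0$ and $\sum z_l\varphi_l=y$.*

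*Proof.* The feasible pairs $(f,G)$ form a convex set. Compress each block to the span of the ranges of that block over all feasible $G$. We still have a formulation of $C$, and now some feasible pair has $G\succ0$.

The minimum of $y(f)$ over feasible pairs is $0$. By conic duality under the Slater condition [BTN01], there is $z$ with $\sum z_lA_l\succeq0$ such that $\sum z_l\varphi_l$ has linear part $y$ and constant term $0$. ∎

## 3. From semidefinite formulations to monomials

In this section the vertex $0$ of $\Gamma$ is adjacent to all vertices. Let $C=C(\Gamma,J)$, and let $C'$ consist of the elements of $C$ that do not involve $\xi_0$.

We allow monomials $x^e\xi_i$ with $e\in\mathbb Q$, regarded as functions for $x>0$. The *Gram matrix* of a decomposition $p=\sum h_j^2$ is $\sum \hat h_j\hat h_j^{\,t}$, where $\hat h_j$ is the coefficient vector of $h_j$.

**Theorem 3.1.** *Suppose $C$ has a formulation with block sizes $s_1,\dots,s_r$ and $M$ equations. Then there are finite sets $E_{\nu,i}\subseteq\mathbb Q$ $(1\le\nu\le r,\ 0\le i<m)$ and a set $\mathcal M$ of monomials with*
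$$E_{\nu,i}\subseteq E_{\nu,0},\qquad \sum_{i=0}^{m-1}|E_{\nu,i}|\le s_\nu,\qquad |\mathcal M|\le M,$$
*such that every $p\in C'$ has a decomposition $p=\sum h_j^2$ with the following properties.*

*(i) For each $j$ there is a $\nu$ such that $h_j$ is a linear combination of the monomials $x^e\xi_i$ with $i\ge1$ and $e\in E_{\nu,i}$.*

*(ii) The Gram matrix entry at a pair of monomials $v,v'$ is zero unless $vv'\in\mathcal M$.*

*Proof.* We use three standard facts on semialgebraic functions [BCR98]: semialgebraic choice, analyticity outside a hypersurface, and the convergent Puiseux expansion of a function of one variable at $0^+$.

**Step 1: factorization.** Apply Lemma 2.3 to the evaluation at $(x,\xi)$, and choose the multiplier $z(x,\xi)$ semialgebraically. Let $F_\nu(x,\xi)$ be the $\nu$-th block of $\sum z_l(x,\xi)A_l$, and let $R_\nu=F_\nu^{1/2}$.

For $p\in C$ take a feasible $G$, and write each of its blocks as a sum of matrices $\gamma^t\gamma$ with row vectors $\gamma$. Then for all $(x,\xi)$,
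$$p(x,\xi)=\sum_\nu\sum_\gamma\|\gamma R_\nu(x,\xi)\|^2. \tag{2}$$

The maps $z$ and $R_\nu$ are analytic off the zero set of a nonzero polynomial, which we write as $x^n\Delta(x,\xi)$ with $\Delta(0,\cdot)\neq0$. Choose an open ball $\Omega\subseteq\mathbb R^m$ on whose closure $\xi_0\Delta(0,\xi)$ has no zero. For small $x_0>0$, all these maps are analytic on $(0,x_0)\times\Omega$.

Let $K_\nu(\xi)$ be the span of the columns of $R_\nu(x,\xi)$ for $0<x<x_0$. Fix $\xi^\circ\in\Omega$ maximizing $\sum_\nu\dim K_\nu(\xi)$. Each dimension is lower semicontinuous, so each is constant near $\xi^\circ$.

**Step 2: linearization.** From now on $0<x<x_0$ and $\eta=(0,\eta_1,\dots,\eta_{m-1})$. Write $\partial_i=\partial/\partial\xi_i$. Define
$$U_\nu=\{\gamma\mid \gamma R_\nu(\cdot,\xi^\circ)=0\},\qquad V_\nu=\{\gamma R_\nu(\cdot,\xi^\circ)\mid\gamma\in\mathbb R^{s_\nu}\},$$
$$h_\gamma(x,\eta)=\sum_{i\ge1}\eta_i\,\gamma\,\partial_iR_\nu(x,\xi^\circ),\qquad H_\nu=\{h_\gamma\mid\gamma\in U_\nu\}.$$
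The spaces $V_\nu$ and $H_\nu$ consist of vector-valued functions, and
$$\dim V_\nu+\dim H_\nu\le s_\nu. \tag{3}$$

*Claim 1. Every $p\in C'$ is a sum of functions $\|h\|^2$ with $h\in\bigcup_\nu H_\nu$.*

Let $\tilde p$ arise from $p$ by substituting $\xi_i-(\xi_i^\circ/\xi_0^\circ)\xi_0$ for $\xi_i$, $i\ge1$. Since $0$ is adjacent to all vertices, $\tilde p\in C$. Also $\tilde p(x,\xi^\circ+\tau\eta)=\tau^2p(x,\eta)$. Apply (2) to $\tilde p$. Setting $\tau=0$ shows that each $\gamma$ lies in its $U_\nu$. Dividing by $\tau^2$ and letting $\tau\to0$ gives the claim.

*Claim 2. For $h\in H_\nu$, the coefficient of each $\eta_i$ lies in $V_\nu$.*

Choose finitely many columns of $R_\nu(x,\xi)$, at fixed values of $x$, that form a basis of $K_\nu(\xi^\circ)$. They are the columns of an analytic matrix $Q(\xi)$, and they form a basis of $K_\nu(\xi)$ for $\xi$ near $\xi^\circ$. Thus $R_\nu=QQ^\dagger R_\nu$, where $Q^\dagger=(Q^tQ)^{-1}Q^t$. For $\gamma\in U_\nu$ we have $\gamma Q(\xi^\circ)=0$. Hence, at $\xi^\circ$,
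$$\gamma\,\partial_iR_\nu=\big(\gamma\,(\partial_iQ)\,Q^\dagger\big)R_\nu\in V_\nu .$$

*Claim 3. The functions $\langle h,h'\rangle$, for $h,h'\in H_\nu$ and $1\le \nu\le r$, together span a space of dimension at most $M$.*

For $\gamma,\gamma'\in U_\nu$ we have
$$\gamma F_\nu(x,\xi^\circ+\tau\eta)\gamma'^{\,t}=\tau^2\langle h_\gamma,h_{\gamma'}\rangle+O(\tau^3).$$
So $\langle h_\gamma,h_{\gamma'}\rangle$ is a constant linear combination of the coefficients of $\tau^2$ in the $M$ functions $z_l(x,\xi^\circ+\tau\eta)$.

**Step 3: leading terms.** The elements of all $V_\nu$ and $H_\nu$ have Puiseux expansions at $x=0^+$ with exponents in $\frac1q\mathbb Z$, for a common $q$. Give $x^e\eta_i$ the weight $e+w_i$, where $w_i=i/(qm)$. Distinct monomials then have distinct weights.

Choose a basis $(h_j)$ of each $H_\nu$ compatible with the filtration by lowest weight. Write the lowest term of $h_j$ as $c_jv_j$, where $c_j$ is a nonzero vector and $v_j$ is a monomial of weight $\omega_j$. For each $\nu$, the functions $c_jv_j$ are linearly independent.

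Define the required sets as follows.

- For $i\ge1$, $E_{\nu,i}$ is the set of $e$ such that $x^e\eta_i$ is one of the $v_j$ for $H_\nu$.
- $E_{\nu,0}$ is the set of orders at $0^+$ of the nonzero elements of $V_\nu$.
- $\mathcal M$ is the set of products $v_jv_{j'}$, where $h_j,h_{j'}$ belong to the same basis and $\langle c_j,c_{j'}\rangle\ne0$.

Claim 2 gives $E_{\nu,i}\subseteq E_{\nu,0}$. Since $|E_{\nu,0}|\le\dim V_\nu$, inequality (3) gives $\sum_i|E_{\nu,i}|\le s_\nu$.

For small $\delta>0$ write $\delta^w\eta=(\delta^{w_i}\eta_i)_i$ and put
$$h_j^\delta(x,\eta)=\delta^{-\omega_j}h_j(\delta x,\delta^w\eta).$$
As $\delta\to0$, we have $h_j^\delta\to c_jv_j$ uniformly on the box $\Pi=[1,2]\times[-1,1]^{m-1}$. By Claim 3, for each $\delta$ the functions $\langle h_j^\delta,h_{j'}^\delta\rangle$ span a space of dimension at most $M$. Linear independence is an open condition, so the same holds for their limits. Hence $|\mathcal M|\le M$.

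**Step 4: passage to the limit.** Let $p\in C'$. The polynomial $p(x/\delta,\delta^{-w}\eta)$ also lies in $C'$. Apply Claim 1 to it and substitute back. This gives matrices $G_\nu^\delta\succeq0$ with
$$p=\sum_\nu\sum_{j,j'}(G^\delta_\nu)_{jj'}\langle h_j^\delta,h_{j'}^\delta\rangle\quad\text{on }\Pi. \tag{4}$$

Integrate (4) over $\Pi$. For each $\nu$, the matrix $\big(\int_\Pi\langle h_j^\delta,h_{j'}^\delta\rangle\big)_{j,j'}$ converges to a positive definite matrix, because the $c_jv_j$ are linearly independent. Therefore the $G_\nu^\delta$ stay bounded. Along a subsequence they converge to matrices $G_\nu\succeq0$, and
$$p=\sum_\nu\sum_{j,j'}(G_\nu)_{jj'}\langle c_j,c_{j'}\rangle\, v_jv_{j'}.$$
This holds on $\Pi$, and hence for all $x>0$ and all $\eta$. Each matrix $\big((G_\nu)_{jj'}\langle c_j,c_{j'}\rangle\big)_{j,j'}$ is positive semidefinite by the Schur product theorem. Factoring these matrices gives a decomposition satisfying (i) and (ii). ∎

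## 4. Sparse polynomials with dense decompositions

### 4.1. Uniqueness of the Gram matrix

The next lemma has to allow rational exponents, since they occur in Theorem 3.1.

**Lemma 4.1.** *Let $g(x)$ be a real polynomial matrix with a polynomial right inverse. Suppose $\|g(x)\xi\|^2=\sum_jh_j^2$ for $x>0$, where each $h_j$ is a linear combination of monomials $x^e\xi_i$ with $e\in\mathbb Q$. Then*
$$h_j=\langle y_j,g(x)\xi\rangle$$
*for constant vectors $y_j$ with $\sum y_jy_j^t=I$. In particular, if $g(x)\xi=\sum_vg_v\,v$ is the expansion in monomials, the Gram matrix of the decomposition is $(\langle g_v,g_{v'}\rangle)_{v,v'}$.*

*Proof.* Let $h(x)$ be the matrix with $(h(x)\xi)_j=h_j$, so that $h^th=g^tg$. Let $gg^+=I$ with $g^+$ polynomial, and put $Z=hg^+$. Then $Z^tZ=I$. The entries of $Z$ are thus bounded on $(0,\infty)$. They are finite combinations of powers of $x$, so they are constant.

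From $g(I-g^+g)=0$ and $h^th=g^tg$ we get $h(I-g^+g)=0$, that is, $h=Zg$. Take the $y_j$ to be the rows of $Z$. ∎

### 4.2. Spreading over the exponents

In $\mathbb H[x]$ the variable is central and conjugation acts on coefficients. The norm $|a|^2=a\bar a=\bar aa$ lies in $\mathbb R[x]$ and is multiplicative. We write $a_{[e]}$ for the coefficient of $x^e$ in $a$.

**Lemma 4.2.** *Let $a_0,b_0\in\mathbb R[x]$ be coprime, monic and of positive degree, with exponents in a set $B\ni0$. Let $\beta$ be the inverse of $a_0$ modulo $b_0$, with $\deg\beta<\deg b_0$. For all small real $\varepsilon$ there are monic $\tilde a,\tilde b\in\mathbb H[x]$, of the same degrees as $a_0,b_0$, such that*
$$\tilde b=b_0+\varepsilon\mathbf j-2\varepsilon^2\beta\,\mathbf k+O(\varepsilon^3) \tag{5}$$
*and the real linear map*
$$\psi(x):\mathbb H^2\to\mathbb H,\qquad(\lambda,\mu)\mapsto\bar{\tilde a}(x)\lambda+\tilde b(x)\mu$$
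*has the following properties: it has a polynomial right inverse, and the entries of $\psi^t\psi$ have exponents in $B+B$.*

*Proof.* Put $a=a_0+\varepsilon\mathbf i$ and $b=b_0+\varepsilon\mathbf j$. Then $ba=ab-2\varepsilon^2\mathbf k$.

Consider multiplication on pairs of monic quaternion polynomials of degrees $\deg a_0$ and $\deg b_0$. Its differential at $(a_0,b_0)$ is $(\dot a,\dot b)\mapsto\dot ab_0+a_0\dot b$. This is bijective because $a_0,b_0$ are real and coprime. By the inverse function theorem there is a pair $(\tilde a,\tilde b)$ near $(a_0,b_0)$ with
$$\tilde a\tilde b=ba .$$
Expanding the local inverse at $ab$ gives (5).

Taking norms, $|\tilde a|^2|\tilde b|^2=|a|^2|b|^2$. Multiplication of real monic polynomials is injective near the coprime pair $(a_0^2,b_0^2)$. Hence, for small $\varepsilon$, we have $|\tilde a|^2=|a|^2$ and $|\tilde b|^2=|b|^2$, and these two polynomials are coprime. It follows that
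$$|\psi(x)(\lambda,\mu)|^2=|a|^2|\lambda|^2+|b|^2|\mu|^2+2\operatorname{Re}(\bar\lambda\,ba\,\mu),$$
which has exponents in $B+B$.

Finally, choose $\sigma,\sigma'\in\mathbb R[x]$ with $\sigma|a|^2+\sigma'|b|^2=1$. Then $y\mapsto(\sigma\tilde ay,\ \sigma'\bar{\tilde b}y)$ is a right inverse of $\psi$. ∎

**Example 4.3.** The effect is visible without a small parameter. If $4$ divides $d$, then
$$(x^d+\mathbf j)(x+\mathbf i)=(x-\mathbf k)\,\tilde b,\qquad \tilde b=1+\mathbf j+\frac{x^d-1}{x^2+1}\big(x^2+(\mathbf i+\mathbf k)x+\mathbf j\big).$$
All $d+1$ coefficients of $\tilde b$ are nonzero, although $|\tilde b|^2=x^{2d}+1$.

We use two choices of $a_0,b_0$.

**Lemma 4.4.** *(a) Let $B$ be as in Theorem 1.3. One can choose $\psi$ in Lemma 4.2 so that $\tilde b_{[e]}\ne0$ for all $0\le e\le d$.*

*(b) Let $n\ge4$ and $B=\{0,1,2,n\}$. One can choose $\psi$ so that $\tilde b_{[0]}\neq0$ and, for every nonzero $L\in\mathbb H[x]$ of degree at most $1$, the product $L\tilde b$ has at least $n-1$ nonzero coefficients.*

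*Proof.* (a) Take $b_0=x^d-1$, and let $a_0$ be the monic multiple of $1-\rho$, where
$$\rho=\frac1{|B|}\sum_{e\in B\setminus\{0\}}x^e .$$
In $\mathbb R[x]/(x^d-1)$ the series $\sum_j\rho^j$ converges to the inverse of $1-\rho$. All its $d$ coefficients are positive, because $B$ generates $\mathbb Z/d\mathbb Z$. So $a_0,b_0$ are coprime and $\beta_{[e]}\neq0$ for $0\le e<d$. Now use (5) with small $\varepsilon\ne0$, and note that $\tilde b_{[d]}=1$.

(b) Take $b_0=x^n-1$ and $a_0=(x-2)(x-3)$. Modulo $b_0$ we have
$$\frac1{x-c}\equiv\frac1{1-c^n}\sum_{e=0}^{n-1}c^{\,n-1-e}x^e\qquad(c=2,3).$$
By partial fractions, $\beta_{[e]}=c_1\,2^{-e}+c_2\,3^{-e}$ for $0\le e<n$, with $c_1c_2\ne0$. Consequently, for $2\le e<e'\le n-1$,
$$\begin{pmatrix}\beta_{[e]}&\beta_{[e-1]}\\ \beta_{[e']}&\beta_{[e'-1]}\end{pmatrix}=\begin{pmatrix}2^{-e}&3^{-e}\\2^{-e'}&3^{-e'}\end{pmatrix}\begin{pmatrix}c_1&0\\0&c_2\end{pmatrix}\begin{pmatrix}1&2\\1&3\end{pmatrix}$$
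is invertible.

By (5), $\varepsilon^{-2}\tilde b_{[e]}\to-2\beta_{[e]}\mathbf k$ for $1\le e\le n-1$. Hence for small $\varepsilon\ne0$ each of the finitely many real linear maps $L\mapsto\big((L\tilde b)_{[e]},(L\tilde b)_{[e']}\big)$ is injective. So for $L\neq0$, at most one of the coefficients of $x^2,\dots,x^{n-1}$ in $L\tilde b$ vanishes.

Since $\tilde b_{[0]}$ is close to $-1$, the lowest term of $L\tilde b$ has degree at most $1$. Its highest term has degree at least $n$. This gives at least $(n-3)+2$ nonzero coefficients. ∎

### 4.3. Spreading over the variables

Zheng and Fantuzzi [ZF23] observed that a positive semidefinite polynomial matrix with a chordal pattern need not split along the cliques. We need a quantitative example for the star.

Let $t\ge2$. Let $e_1,\dots,e_{t+1}$ be the standard basis of $\mathbb R^{t+1}\supseteq\mathbb R^t$, and put $e_0=0$. Define
$$K:\mathbb R^t\to\mathbb R^{t+1},\qquad Ke_i=e_{i+1}-e_{i-1}.$$
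Then $K$ is injective and $\langle y,Ky\rangle=0$ for $y\in\mathbb R^t$. Choose an orthonormal eigenbasis $o_1,\dots,o_t$ of $K^tK$, with eigenvalues $\theta_i>0$. Let $T(x)$ be the square matrix with columns
$$T_0=e_1,\qquad T_i=x\,o_i+Ko_i\quad(1\le i\le t).$$

**Lemma 4.5.** *We have $\det T=\pm1$, and $\langle T_i,T_j\rangle=0$ for distinct $i,j\ge1$. For every nonzero constant $y\in\mathbb R^{t+1}$, at least $t/2$ of the polynomials $\langle y,T_i\rangle$, $1\le i\le t$, are nonzero.*

*Proof.* With $e_i$ in place of $o_i$, the matrix is triangular with unit diagonal. So $\det T=\pm1$.

Put $q_i=x^2+\theta_i$ and $r_i=\langle T_0,T_i\rangle$, so that $\deg r_i\le1$. Since $\langle o_i,Ko_j\rangle=-\langle Ko_i,o_j\rangle$, we have $\langle T_i,T_j\rangle=\delta_{ij}q_i$ for $i,j\ge1$. Computing $\det(T^tT)=1$ by a Schur complement gives
$$1-\sum_i\frac{r_i^2}{q_i}=\frac1{q_1\cdots q_t}. \tag{6}$$
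Comparing poles, the $\theta_i$ are distinct and all $r_i$ are nonzero.

Let $\zeta=(1,-r_1/q_1,\dots,-r_t/q_t)$. The left side of (6) equals $\|T\zeta\|^2$. Put $L_i=\langle y,T_i\rangle$ and $I=\{i\ge1\mid L_i\neq0\}$. Then
$$\rho:=\langle y,T\zeta\rangle=L_0-\sum_{i\in I}\frac{L_ir_i}{q_i}=O(|x|^{-t})\qquad(x\to\infty).$$

We check that $\rho\ne0$. If $I$ is empty, then $\rho=L_0$, which is nonzero because $T$ is invertible. If $i\in I$, then $\rho$ has a pole at the roots of $q_i$, since the real polynomials $L_i,r_i$ of degree at most $1$ do not vanish there.

Thus $\rho\prod_{i\in I}q_i$ is a nonzero polynomial that is $O(|x|^{2|I|-t})$. Hence $2|I|\ge t$. ∎

## 5. Optimality of the Newton chip method

### 5.1. The exact size

**Proposition 5.1.** *Let $B$ and $J$ be as in Theorem 1.3, and let $m\ge9$. Suppose that the vertex $0$ of $\Gamma$ is adjacent to all vertices, and that each other vertex lies in a clique of eight nonzero vertices. Then $C(\Gamma,J)$ has semidefinite extension complexity $m(d+1)$.*

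*Proof.* The upper bound is Proposition 2.2. For the lower bound, take any formulation and the sets $E_{\nu,i}$ of Theorem 3.1.

Fix $i\ge1$ and a clique of eight nonzero vertices containing $i$. Use its variables as the real coordinates of $(\lambda,\mu)\in\mathbb H^2$, with $\xi_i=\operatorname{Re}\mu$. With $\psi$ from Lemma 4.4(a), the polynomial $p=|\psi(x)(\lambda,\mu)|^2$ lies in $C'$.

By Lemma 4.1, every decomposition of $p$ has the diagonal Gram entry $|\tilde b_{[e]}|^2>0$ at $x^e\xi_i$, for $0\le e\le d$. Theorem 3.1(i) therefore gives
$$\{0,\dots,d\}\subseteq\bigcup_\nu E_{\nu,i}.$$
This holds for every $i\ge1$, and so also for $i=0$. Summing over $i$,
$$\sum_\nu s_\nu\ \ge\ \sum_{i=0}^{m-1}\sum_\nu|E_{\nu,i}|\ \ge\ m(d+1).\qquad∎$$

Taking for $\Gamma$ the complete graph proves **Theorem 1.3**.

### 5.2. Proof of Theorem 1.1

Divide the nonzero vertices into groups $C_0,\dots,C_t$ of eight. Let $\Gamma$ be the graph in which each group is a clique and every vertex of $\{0\}\cup C_0$ is adjacent to all vertices. It has $208t+81\le26m$ ordered pairs, including loops. Put
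$$B=\{0,1,2,3,d-1,d\},\qquad J=B+B,\qquad S=S(\Gamma,J).$$
Then $|J|\le15$, so $|S|\le390m$. The degree and the values of $N$ and $M_0$ follow from §2.2.

**Part (a)** is Proposition 5.1.

For the other parts, take $\psi$ from Lemma 4.4(b) with $n=d-1$, and $T$ from Lemma 4.5. Use the variables of $C_i$ as the coordinates of $(\lambda_i,\mu_i)\in\mathbb H^2$, and define
$$g(x)\xi=\sum_{i=0}^tT_i(x)\otimes\psi(x)(\lambda_i,\mu_i)\in\mathbb R^{t+1}\otimes\mathbb H,\qquad p=\|g(x)\xi\|^2 .$$
The matrix $g=T\otimes\psi$ has a polynomial right inverse, so Lemma 4.1 applies.

The matrix of $p$ is $T^tT\otimes\psi^t\psi$. By Lemma 4.5 its pattern is contained in $\Gamma$. Its exponents lie in
$$\{0,1,2\}+\{0,1,2,d-1\}+\{0,1,2,d-1\}=J .$$
Hence $p\in C'$.

*Claim. In any decomposition $p=\sum h_j^2$, even with rational exponents, each nonzero $h_j$ has at least $t(d-2)/2$ monomials.*

By Lemma 4.1, $h_j=\langle y,g(x)\xi\rangle$ for a nonzero constant $y\in\mathbb H^{t+1}$. Thus
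$$h_j=\sum_i\operatorname{Re}\big(L_i\,\bar{\tilde a}\,\lambda_i+L_i\,\tilde b\,\mu_i\big),\qquad L_i=\bar y^{\,t}\,T_i\in\mathbb H[x],\quad\deg L_i\le1 .$$
Apply Lemma 4.5 to a nonzero real component of $y$. It shows that $L_i\neq0$ for at least $t/2$ indices $i$. For each of them, $L_i\tilde b$ has at least $d-2$ nonzero coefficients by Lemma 4.4(b). A nonzero coefficient of $x^e$ forces $h_j$ to contain $x^e$ times at least one coordinate of $\mu_i$. This proves the claim.

For $t\ge9$ and $d\ge5$ we have $t\ge m/9$ and $d-2\ge(d+1)/2$. So $t(d-2)/2\ge N/36$.

**Part (b)** now follows from the claim and Theorem 3.1(i), since $s_\nu\ge\sum_i|E_{\nu,i}|$.

**Part (d)** follows from the claim, Lemma 4.1 and Proposition 2.2, with $f$ the NC polynomial corresponding to $p$.

**Part (c).** Let $i,j\ge1$ be distinct indices with $\langle o_i,Ko_j\rangle\ne0$. Let $\xi'=\operatorname{Re}\mu_i$, and let $\xi''$ be the coordinate of $\mu_j$ along $\mathbf u\in\{1,\mathbf i,\mathbf j,\mathbf k\}$. In $g(x)\xi$, the coefficients of $x^{e+1}\xi'$ and of $\xi''$ are
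$$o_i\otimes\tilde b_{[e]}+Ko_i\otimes\tilde b_{[e+1]}\qquad\text{and}\qquad Ko_j\otimes\tilde b_{[0]}\mathbf u .$$
Since $\langle Ko_i,Ko_j\rangle=0$, their inner product is
$$\langle o_i,Ko_j\rangle\,\langle\tilde b_{[e]},\tilde b_{[0]}\mathbf u\rangle .$$

The four elements $\tilde b_{[0]}\mathbf u$ span $\mathbb H$. So whenever $\tilde b_{[e]}\ne0$, this inner product is nonzero for some $\mathbf u$. Lemma 4.1 and Theorem 3.1(ii) then give $x^{e+1}\xi'\xi''\in\mathcal M$. By Lemma 4.4(b) with $L=1$, the pair $\{i,j\}$ contributes at least $d-2$ monomials to $\mathcal M$. Different pairs contribute different monomials.

Lemma 4.5 with $y=o_i$ shows that each $i$ has at least $t/2-1$ partners $j$. There are therefore at least $t(t-2)/4$ pairs, and
$$M\ \ge\ \frac{t(t-2)(d-2)}4\ =\ \frac12\cdot\frac tm\cdot\frac{t-2}{m+1}\cdot\frac{d-2}{2d+1}\,M_0\ \ge\ \frac12\cdot\frac19\cdot\frac7{82}\cdot\frac3{11}\,M_0\ \ge\ \frac{M_0}{800}.\qquad∎$$

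### 5.3. Proof of Corollary 1.2

The upper bound is Theorem 2.1. For the lower bound, let $m=8t+9$ be maximal with $390m\le k$. Then $t\ge9$ and $m\ge k/430$. Also $\ell=\lceil\log_2m\rceil\le\log_2k\le D/4$.

Put $d=\lfloor D/2\rfloor-\ell$, so that $d+1\ge D/4$ and $d\ge5$. The set $S$ of Theorem 1.1 has at most $k$ words, of degree at most $D$. Every formulation of $\Sigma^2(S)$ has a block of size at least
$$\frac{m(d+1)}{36}\ \ge\ \frac{kD}{430\cdot4\cdot36}\ \ge\ 10^{-5}kD.\qquad∎$$

## 6. An application: optimization of NC polynomials

By Helton's theorem, the infimum of the eigenvalues of $f$ over all matrix substitutions is $\sup\{c\mid f-c\in\Sigma^2\}$. Let $S$ be as in Theorem 1.1. Consider any program of the form (1), with right-hand sides affine in $(f,c)$, that expresses the constraint $f-c\in\Sigma^2$ exactly for symmetric $f\in\operatorname{span}S$. Setting $c=0$ gives a formulation of $\Sigma^2(S)$. So the program obeys the bounds (a), (b) and (c).

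Sparse relaxations such as those of [KMP22, WM21] replace the Gram matrix by several smaller blocks of words. On the support $S$, no such relaxation is exact if all its blocks have fewer than $N/36$ words. By part (d), this remains true when the blocks are chosen after inspecting the coefficients of $f$.

**Remark 6.1.** Our bounds concern exact formulations and the supports constructed above. Other supports can admit far smaller programs than the Newton chip method provides. We make no claim about approximate formulations or about the running time of arbitrary algorithms, and we have not determined the least $m$ for which Theorem 1.3 holds.
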